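\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\hMS}{\hat h_{\mathrm{MS}}}
\newcommand{\EMS}{E_{\mathrm{MS}}}
\newcommand{\Eopt}{E_{\mathrm{opt}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Price of Thin Slices for the ``Multi-Slice'' Projector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ``multi-slice'' projector is a constrained Petrov-Galerkin method which relies on nested subspaces $V_0\subset\dots\subset V_n$, computed off-line from a set $\Mc$ of solutions. We ask how far its performance can be improved by choosing these subspaces well. We compare its worst-case error with that of the best decoder, both over a symmetric convex hull of $\Mc$, and take the largest ratio over all problems with orthonormal Riesz representers. For the worst $\Mc$, the best slices lose a factor $(1+o(1))n$. The usual goal of keeping all the slices within a factor $C$ of the Kolmogorov widths can cost much more. We construct polytopes on which every such choice loses a factor exponential in $n$ if $1<C<2$, and a factor at least $n^{c\ln n/\ln C}$ if $C\geq2$. When the widths decay at a sufficiently fast geometric rate, $2$ is the exact threshold of the exponential regime: for each $C>2$, a factor $\exp(O(\ln^3n))$ is achievable.

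\medskip
Le projecteur ``multi-tranches'' repose sur des sous-espaces emboîtés $V_0\subset\dots\subset V_n$, calculés hors ligne. Nous comparons son erreur à celle du meilleur décodeur, sur une enveloppe convexe symétrique des solutions et pour des représentants de Riesz orthonormés. Dans le pire cas, les meilleures tranches perdent un facteur $(1+o(1))n$. Si leurs épaisseurs doivent rester à un facteur $C$ près de celles de Kolmogorov, la perte peut être exponentielle pour $1<C<2$, et superpolynomiale pour tout $C\geq 2$ fixé. Pour $C>2$, une perte quasi polynomiale est atteignable lorsque les épaisseurs de Kolmogorov ont une décroissance géométrique assez rapide.
\end{abstract}

\section{Introduction}

Consider a real Hilbert space $\Hc$, a continuous bilinear form $a$, a continuous linear form $b$, and an element $h^\star\in\Hc$ such that
\begin{align}
a(h^\star,h)=b(h)\quad\forall h\in\Hc. \label{eq:pb}
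\end{align}
Projection methods approximate $h^\star$ from the data $b(z_1),\dots,b(z_m)$, where $\{z_j\}_{j=1}^m$ is an orthonormal basis (ONB) of a test space $Z_m$. In model-order reduction \cite{QMN}, problem \eqref{eq:pb} has to be solved for many pairs $(a,b)$, whose solutions lie in a compact set $\Mc$. An off-line stage produces subspaces $V_0\subset\dots\subset V_n$, with $\dim V_k=k$, and numbers $\hat\epsilon_k$ such that $\Mc$ is contained in each of the slices
\begin{align}
\Sc_k=\{h:\dist(h,V_k)\leq\hat\epsilon_k\},\quad k=0,\dots,n.
\end{align}
We call such a family $\Pc=(V_k,\hat\epsilon_k)_{k=0}^n$ a \emph{prior} for $\Mc$. The multi-slice projector of Herzet, Diallo and Héas \cite{HDH} returns
\begin{align}
\hMS\in\argmin_{h\in\Kc}\sum_{j=1}^m\big(b(z_j)-a(h,z_j)\big)^2,
\qquad \Kc=V_n\cap\Sc_0\cap\dots\cap\Sc_n. \label{eq:MS}
\end{align}

For given subspaces, the error bound of \cite[Theorem 2]{HDH} improves as the $\hat\epsilon_k$ decrease. These numbers cannot go below the Kolmogorov widths
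\begin{align}
d_k=\inf_{\dim V=k}\ \sup_{h\in\Mc}\dist(h,V),
\end{align}
and off-line algorithms are commonly judged by how close they come to them. This raises two questions. How good can the projector \eqref{eq:MS} be made by choosing the prior? And are the thinnest slices the right ones to choose?

Earlier analyses of multi-slice recovery take the prior as given. Binev \textit{et al.}\ \cite{BCDDPW17} introduced this type of prior in data assimilation and gave decoders which are near-optimal over $\cap_k\Sc_k$. Error bounds for \eqref{eq:MS} are derived in \cite{HDH,HD}, and the case of two slices is solved exactly in \cite{FL}. The closest work on the choice of the prior is that of Cohen \textit{et al.}\ \cite{CDDFMN}. They point out that a good approximation subspace may be poor for recovery, and they optimize a single subspace for measurements which are known in advance. In our setting the measurements vary with $a$, and one prior must serve for all of them. The comparison of $\hat\epsilon_k$ with $d_k$ is carried out in \cite{BCDDPW11} for the greedy algorithm. We know of no earlier lower bound which holds for all multi-slice priors, or for all priors with nearly optimal widths.

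This note gives such bounds. We show that the best prior loses, in the worst case, a factor asymptotic to $n$ against the optimal decoder. We then show that the requirement $\hat\epsilon_k\leq Cd_k$ rules out any polynomial factor, whatever the constant $C$, and can force an exponential one if $C<2$. For sets whose widths decay at a fast geometric rate, the exponential loss disappears as soon as $C>2$. These results assume orthonormal Riesz representers, as do the examples of \cite{HDH}. They are stated in Theorems~\ref{th:best}--\ref{th:upper} below.

\section{Performance limits}

We begin with the benchmark against which a prior will be measured. We then recall John's theorem, state our three results, and illustrate them by two examples.

Throughout, $\Mc$ is compact, $n\geq2$ and $d_n>0$. A prior is \emph{$C$-thin} if $\hat\epsilon_k\leq Cd_k$ for $k=0,\dots,n$. Every slice of a prior is closed, convex and symmetric, and contains the ball of radius $d_n$. Hence $\Mc$ has the same priors, and the same widths $d_0,\dots,d_n$, as
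\begin{align}
\Bc=\overline{\mathrm{conv}}\big(\Mc\cup-\Mc\cup\{h:\|h\|\leq d_n\}\big).
\end{align}
We therefore measure errors over $\Bc$, and we write $\|\cdot\|_\Bc$ for the norm whose unit ball is $\Bc$. In all our lower bounds, $\Mc$ is a symmetric convex polytope in $\R^{n+1}$. Then $d_n$ is its inradius and $\Bc=\Mc$.

By a \emph{problem} we mean a pair $(a,Z_m)$, with $n\leq m<\dim\Hc$, such that the Riesz representers of the forms $a(\cdot,z_j)$ are orthonormal. If $W$ is their span, the data amount to the orthogonal projection $P_Wh^\star$, and the cost in \eqref{eq:MS} is $\|P_W(h^\star-h)\|^2$. We set
\begin{align}
\EMS=\sup_{h^\star\in\Bc}\|h^\star-\hMS\|,\qquad
\Eopt=\inf_{\Delta:W\to\Hc}\ \sup_{h^\star\in\Bc}\|h^\star-\Delta(P_Wh^\star)\|,
\end{align}
where the first supremum also runs over all the minimizers in \eqref{eq:MS}. The \emph{loss} of the prior is
\begin{align}
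L(\Pc)=\sup_{(a,Z_m)}\ \EMS/\Eopt .
\end{align}
The problem is thus chosen after the prior, which reflects the fact that the prior is computed off-line.

The classical result on the description of a convex body by a quadratic constraint is the following \cite{John}.

\begin{theorem}[John's Theorem]\label{th:john}
Every $n$-dimensional normed space carries a Euclidean norm $|\cdot|$ such that $\|y\|\leq|y|\leq\sqrt n\,\|y\|$ for all $y$.
\end{theorem}

Our first result is its counterpart for slices.

\begin{theorem}\label{th:best}
Every $\Mc$ has a $2\sqrt n$-thin prior such that
\begin{align}
L(\Pc)\leq n+7n^{2/3}.
\end{align}
Conversely, for every $n\geq 2$ and $\eta>0$, there is a symmetric polytope in $\R^{n+1}$ all of whose priors satisfy $L(\Pc)\geq(1-\eta)n$.
\end{theorem}

The prior in the first statement is a proper orthogonal decomposition of $\Mc$ with suitable weights. Our main result shows that nothing comparable can be guaranteed with slices of nearly optimal thickness. We let
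\begin{align}
\mu(C)=\big(\sqrt{2C}-\sqrt{C-1}\big)^2,
\end{align}
which decreases from $2$ to $1$ as $C$ goes from $1$ to $2$.

\begin{theorem}\label{th:thin}
\leavevmode
\begin{itemize}
\item[(a)] Let $1<C<2$ and $1<\mu<\mu(C)$. There are $c,t_0>0$, depending only on $C$ and $\mu$, with the following property. For all $n\geq2$ and $0<t\leq t_0$, there is a symmetric polytope $\Mc\subset\R^{n+1}$ with $t^k/2\leq d_k\leq2t^k$ for $k\leq n$, which has $C$-thin priors, and all of whose $C$-thin priors satisfy
\begin{align}
L(\Pc)\geq c\,\mu^n. \label{eq:exp}
\end{align}
\item[(b)] Let $C\geq2$. The same statement holds with \eqref{eq:exp} replaced by
\begin{align}
L(\Pc)\geq n^{\,c\ln n/\ln C}, \label{eq:quasi}
\end{align}
where $c>0$ is an absolute constant and $t_0$ depends only on $C$.
\end{itemize}
\end{theorem}

In (b), $C$ may depend on $n$. A loss which is polynomial in $n$ for all $\Mc$ therefore requires $C$ to grow like a power of $n$.

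The problems used in the proof are well conditioned: $a(h,h')=\langle Oh,h'\rangle$ with $O$ orthogonal, $Z_m=V_n$, and \eqref{eq:MS} has a unique solution. Moreover, the same lower bounds hold if $\EMS$ is replaced by the worst-case error of any decoder over $\cap_k\Sc_k$ (see Section~\ref{sec:Lambda}). They thus limit every worst-case guarantee based on the slices alone.

The last result shows that the difference between (a) and (b) is real.

\begin{theorem}\label{th:upper}
For every $C>1$ there are $A,t_0>0$, depending only on $C$, such that every $\Mc$ with $d_k\leq t_0d_{k-1}$ for $k=1,\dots,n$ has a $C$-thin prior with
\begin{align}
L(\Pc)\leq
\begin{cases}
A\,2^n&\text{if }1<C\leq2,\\
\exp(A\ln^3n)&\text{if }C>2.
\end{cases}
\end{align}
\end{theorem}

For small $t$, the polytopes of Theorem~\ref{th:thin} satisfy this decay assumption. Within this class, the worst-case loss of the best $C$-thin prior is therefore exponential for $1<C<2$, and quasi-polynomial but not polynomial for $C>2$. We do not close the gap between the exponents $\ln^2n$ and $\ln^3n$. We also leave open the true order at $C=2$, and whether Theorem~\ref{th:upper} holds for $C>2$ without the decay assumption.

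We end with two examples. The first one concerns the standard off-line algorithm and uses Kahan's matrix \cite{Kahan}. We denote by $e_0,\dots,e_n$ the canonical basis of $\R^{n+1}$.

\begin{example}
Let $t=1/2$ and $\alpha=4/5$, and let $\Mc$ be the convex hull of the vectors $\pm h_j$, where
\[
h_j=t^je_j-\alpha\sum_{i<j}t^ie_i,\quad j=0,\dots,n.
\]
Since $\alpha^2+t^2<1$, the distance from $h_j$ to $V_k=\spn(e_0,\dots,e_{k-1})$ equals $t^k$ for $j=k$ and is smaller for $j>k$. The greedy reduced-basis algorithm thus returns these subspaces, with $\hat\epsilon_k=t^k$. The vector
\[
\alpha\sum_{i<n}t^ie_i=\sum_{j<n}\alpha(1+\alpha)^{n-1-j}h_j
\]
belongs to $\Kc$, and its coefficients on the $h_j$ add up to $(1+\alpha)^n-1$. By Lemma~\ref{lem:loss} below, the greedy prior has $L(\Pc)\geq1.8^n-1$, whereas the prior of Theorem~\ref{th:best} has $L(\Pc)\leq n+7n^{2/3}$.
\end{example}

\begin{example}\label{ex:two}
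An off-line algorithm which comes within $10\%$ of all the Kolmogorov widths can fail as well. Take $C=1.1$ and $\mu=1.36<\mu(C)$ in Theorem~\ref{th:thin}(a). For each $C$-thin prior, the proof provides a problem with
\[
\EMS\geq1/2\quad\text{and}\quad\Eopt=O(1.36^{-n}).
\]
On this same problem, the multi-slice projector built on the prior of Theorem~\ref{th:best} has error $O(n\,1.36^{-n})$.
\end{example}

\section{Proof of Theorems \ref{th:best} and \ref{th:thin}}

The proof proceeds as follows:
\begin{itemize}
\item We relate the loss to the smallest $\Lambda$ such that $\Kc\subset\Lambda\Bc$ (Section~\ref{sec:Lambda}), and we construct a prior with small $\Lambda$ (Section~\ref{sec:POD}).
\item For a family of polytopes, we show that each thin prior is described by a triangular matrix with bounded rows (Section~\ref{sec:tri}).
\item We exhibit three polytopes for which all these matrices have a large inverse (Section~\ref{sec:poly}).
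\end{itemize}

\subsection{Definition of $\Lambda$}\label{sec:Lambda}

Given a prior, we let
\begin{align}
\Lambda=\max_{v\in\Kc}\|v\|_\Bc,\qquad
\bar\epsilon_k=\max_{h\in\Mc}\dist(h,V_k),
\end{align}
so that $d_k\leq\bar\epsilon_k\leq\hat\epsilon_k$.

\begin{lemma}\label{lem:loss}
We have $L(\Pc)\leq\Lambda+1+2\hat\epsilon_n/d_n$. If $\dim\Hc=n+1$, we also have $L(\Pc)\geq\Lambda$, and $\bar\epsilon_k\leq L(\Pc)\,d_k$ for $k=0,\dots,n$.
\end{lemma}

\begin{proof}
Fix a problem and let $R=\sup\{\|h\|:h\in\Bc\cap W^\perp\}$. Since $W^\perp\neq\{0\}$, we have $R\geq d_n$. Since $h$ and $-h$ give the same data for $h\in W^\perp$, we have $R\leq\Eopt$. Let $h^\star\in\Bc$ and $e=h^\star-\hMS$, so that $\|e\|_\Bc\leq1+\Lambda$. As observed in \cite{HDH}, $P_{V_n}h^\star\in\Kc$. Hence $\|P_We\|\leq\|h^\star-P_{V_n}h^\star\|\leq\hat\epsilon_n$ and $\|P_We\|_\Bc\leq\hat\epsilon_n/d_n$. It follows that
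\[
\|e\|\leq\|e-P_We\|+\|P_We\|\leq(1+\Lambda+\hat\epsilon_n/d_n)R+\hat\epsilon_n,
\]
which gives the upper bound.

Now let $\dim\Hc=n+1$ and $w\neq0$. Choose an orthogonal operator $O$ which maps $w^\perp$ onto $V_n$. The problem $a(h,h')=\langle Oh,h'\rangle$, $Z_n=V_n$, has $W=w^\perp$. The elements of $\Bc$ with given data form a segment parallel to $w$, and half the difference of its endpoints lies in $\Bc$. Returning the midpoint shows that
\begin{align}
\Eopt\leq\|w\|/\|w\|_\Bc. \label{eq:chord}
\end{align}
Take $v\in\Kc$, $z\in\Bc\setminus V_n$, $\theta\in(0,1]$ and $w=v-\theta z$. For $h^\star=\theta z$, the cost vanishes at $v$. It vanishes nowhere else on $V_n$, because $w\notin V_n$. Thus $\hMS=v$ and $\EMS\geq\|w\|$. By \eqref{eq:chord}, $L(\Pc)\geq\|w\|_\Bc\geq\|v\|_\Bc-\theta$. This proves $L(\Pc)\geq\Lambda$.

For $k<n$, the ball of radius $\bar\epsilon_k$ of $V_{k+1}$ lies in $\Kc\subset\Lambda\Bc$. Its $k$-th width is $\bar\epsilon_k$, so that $\bar\epsilon_k\leq\Lambda d_k$. For $k=n$, let $w$ be normal to a hyperplane which attains $d_n$. Then $\Eopt\leq d_n$ by \eqref{eq:chord}, while $\EMS\geq\bar\epsilon_n$ because $\hMS\in V_n$.
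\end{proof}

For $w=v-\theta z$ as above, the points $\pm w/(1+\theta)$ lie in $\cap_k\Sc_k$ and give the same data. Every decoder thus has error at least $\|w\|/(1+\theta)$ over $\cap_k\Sc_k$. Letting $\theta\to0$ gives the claim made after Theorem~\ref{th:thin}.

\subsection{The upper bound in Theorem \ref{th:best}}\label{sec:POD}

We use a regularized form of the determinant maximization of John \cite{John} and of Kiefer and Wolfowitz \cite{KW}; see \cite{NU} for a recent application of such designs to widths. Let $\theta=n^{2/3}$ and $\lambda=d_n^2/\theta$. The closed convex hull of $\{h\otimes h:h\in\Mc\}$ is compact in trace norm. Let $\Sigma$ maximize $\det(I+\Sigma/\lambda)$ over this set. We denote its eigenvalues by $s_1^2\geq s_2^2\geq\dots$ and corresponding orthonormal eigenvectors by $v_1,v_2,\dots$

For each subspace $V$ of dimension $k$, we have
\[
\sum_{j>k}s_j^2\leq\tr(P_{V^\perp}\Sigma)\leq\max_{h\in\Mc}\dist(h,V)^2,
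\]
and therefore $\sum_{j>k}s_j^2\leq d_k^2$. Differentiating the determinant in the direction $h\otimes h-\Sigma$ gives, for all $h\in\Mc$,
\[
\langle(\lambda I+\Sigma)^{-1}h,h\rangle\leq\sum_j\frac{s_j^2}{\lambda+s_j^2}\leq n+\frac{d_n^2}{\lambda}=n+\theta.
\]
Hence
\[
V_k=\spn(v_1,\dots,v_k),\qquad\hat\epsilon_k^2=(n+\theta)(\lambda+s_{k+1}^2)
\]
define a prior, and $\hat\epsilon_k^2\leq(n+\theta)(1+1/\theta)d_k^2\leq4nd_k^2$.

If $v\in\Kc$, then $|\langle v,v_k\rangle|\leq\hat\epsilon_{k-1}\leq\sqrt{n+\theta}\,(s_k+\sqrt\lambda)$ for $k=1,\dots,n$. We can thus write $v=\Sigma^{1/2}u+\sqrt\lambda\,u$ with $\|u\|^2\leq n(n+\theta)$. Since $\|\Sigma^{1/2}f\|\leq\max_{h\in\Mc}|\langle f,h\rangle|$ for all $f$, the operator $\Sigma^{1/2}$ maps the unit ball into $\Bc$. Therefore
\[
\Lambda\leq\sqrt{n(n+\theta)}\,(1+\theta^{-1/2})\leq n+2n^{2/3}.
\]
Lemma~\ref{lem:loss} gives $L(\Pc)\leq n+2n^{2/3}+1+4\sqrt n\leq n+7n^{2/3}$.

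\subsection{Some triangular bases for the spaces $V_k^\perp$}\label{sec:tri}

A matrix is called \emph{unitriangular} if it is lower triangular with unit diagonal. We need two elementary facts. First, if $\Phi$ is invertible and $V=\{h:(\Phi h)_j=0\text{ for }j\in J\}$, then
\begin{align}
\dist(h,V)\leq\|\Phi^{-1}\|\sum_{j\in J}|(\Phi h)_j|, \label{eq:tail}
\end{align}
because $h-\Phi^{-1}\sum_{j\in J}(\Phi h)_je_j\in V$. Second, if $\Phi$ is unitriangular and $|\Phi_{kj}|\leq\beta s^{k-j}$ for $j<k$, with $s<1$, then summing over the subdiagonals gives
\begin{align}
\|\Phi-I\|\leq\beta s/(1-s). \label{eq:near}
\end{align}

In the rest of Section 3, coordinates are indexed by $0,\dots,n$. We consider a symmetric polytope $\Qc\subset\R^{n+1}$ such that, for some unitriangular matrix $P$,
\begin{align}
\{e_0,\dots,e_n\}\subset\Qc\subset\{x:\|Px\|_\infty\leq1\}. \label{eq:Q}
\end{align}
We set $\|f\|_\circ=\max_{x\in\Qc}\langle f,x\rangle$, which is at least $\|f\|_\infty$, and
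\begin{align}
\Mc=D\Qc,\qquad D=\mathrm{diag}(1,t,\dots,t^n).
\end{align}
Given a unitriangular matrix $F$, we say that $x$ is \emph{admissible} for $F$ if $\|Fx\|_\infty\leq1$ and $(Fx)_n=0$.

\begin{lemma}\label{lem:tri}
Let $C\geq1$ and $0<\eta\leq1/2$. There is $t_0>0$, depending only on $C$ and $\eta$, such that the following holds for $0<t\leq t_0$.
\begin{itemize}
\item[(i)] We have $|d_k/t^k-1|\leq\eta$ for $k\leq n$, and $\Mc$ has a $(1+\eta)$-thin prior.
\item[(ii)] Consider a prior with $\bar\epsilon_k\leq Cd_k$ for all $k$. There is a unitriangular matrix $F$, whose rows satisfy $\|f_k\|_\circ\leq(1+\eta)C$, such that $(1-\eta)Dx\in\Kc$ for every admissible $x$. In particular, $L(\Pc)\geq(1-\eta)\|x\|_\Qc$ for these $x$.
\end{itemize}
\end{lemma}

\begin{proof}
We write $o(1)$ for quantities which tend to $0$ with $t$, at a rate depending only on $C$. Let $F$ be unitriangular with entries bounded by $2C$ in modulus. Let $\Phi=DFD^{-1}$ and $V_k^F=\{h:(\Phi h)_j=0\text{ for }j\geq k\}$. By \eqref{eq:tail} and \eqref{eq:near},
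\begin{align}
\dist(Dx,V_k^F)\leq(1+o(1))\,t^k\,\|Fx\|_\infty. \label{eq:flag}
\end{align}

By \eqref{eq:Q}, the entries of $P$ are bounded by $1$. Taking $F=P$ gives a prior with $\hat\epsilon_k=(1+o(1))t^k$. On the other hand, $\Mc$ contains $\pm t^je_j$ for $j\leq k$, hence a ball of dimension $k+1$ and radius $t^k\sqrt{1-t^2}$. This radius is a lower bound on $d_k$, and (i) follows.

Consider now a prior as in (ii). For $\phi\in V_k^\perp$ and all $j$, we have
\begin{align}
t^j|\phi_j|\leq\|D\phi\|_\circ\leq\bar\epsilon_k\|\phi\|\leq(1+o(1))\,Ct^k\|\phi\|. \label{eq:phi}
\end{align}
The coordinates $j<k$ of $\phi$ therefore form a vector of norm $o(1)\|\phi\|$. Thus the restriction to the coordinates $k,\dots,n$ is injective on $V_k^\perp$, and it is bijective by a dimension count. Let $\phi^k\in V_k^\perp$ be the vector whose restriction is $(1,0,\dots,0)$. Its norm is $1+o(1)$.

Let $F$ be the matrix with rows $f_k=t^{-k}D\phi^k$. It is unitriangular, and $\|f_k\|_\infty\leq\|f_k\|_\circ\leq(1+o(1))C$ by \eqref{eq:phi}. The rows of $DFD^{-1}$ are the $\phi^k$. Because the subspaces are nested, $\phi^k,\dots,\phi^n$ form a basis of $V_k^\perp$, so that $V_k^F=V_k$. If $x$ is admissible, then $Dx\in V_n$, and \eqref{eq:flag} gives $\dist(Dx,V_k)\leq(1+o(1))d_k\leq(1+o(1))\hat\epsilon_k$. Hence $(1-\eta)Dx\in\Kc$. The last claim follows from Lemma~\ref{lem:loss} and $\|Dx\|_\Bc=\|x\|_\Qc$.
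\end{proof}

In the language of linear prediction, $F$ is a causal filter. Thin slices ask for small prediction errors $Fx$ on $\Qc$, whereas a small loss asks for a stable inverse filter. The polytopes of Sections~\ref{sec:a} and \ref{sec:b} make these two demands incompatible.

\subsection{Three choices of $\Qc$}\label{sec:poly}

\subsubsection{The lower bound in Theorem \ref{th:best}}\label{sec:cross}

Let $\Qc$ be the unit ball of the $\ell_1$ norm, with $P=I$. Given any unitriangular $F$, we choose $x_0,\dots,x_{n-1}$ in turn so that $(Fx)_k=\pm1$. The two possible values of $x_k$ differ by $2$, so we can ensure $|x_k|\geq1$. We then choose $x_n$ so that $(Fx)_n=0$. This $x$ is admissible and $\|x\|_\Qc\geq n$.

We may assume $\eta\leq1/2$, and we take $t$ as in Lemma~\ref{lem:tri} with $C=n$. A prior with $L(\Pc)\leq n$ has $\bar\epsilon_k\leq nd_k$ by Lemma~\ref{lem:loss}, and then $L(\Pc)\geq(1-\eta)n$ by Lemma~\ref{lem:tri}. This completes the proof of Theorem~\ref{th:best}.

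\subsubsection{The case $1<C<2$}\label{sec:a}

Choose $0<\eta\leq\min(1/4,C-1)$ so that $\Gamma=(1+\eta)C$ satisfies $\Gamma<2$ and $\mu(\Gamma)\geq\mu$. We set
\[
u=1-\sqrt{2(\Gamma-1)/\Gamma}\in(0,1),\qquad\kappa=(\Gamma-1)\frac{1+u}{1-u}.
\]
A direct computation gives
\[
1+u-u\kappa=3\Gamma-1-2\sqrt{2\Gamma(\Gamma-1)}=\mu(\Gamma)>1,
\]
and in particular $\kappa<1$. Consider the linear forms $y_k(x)=u\sum_{j\leq k}x_j$ and $p_k(x)=x_k-y_{k-1}(x)$, with $y_{-1}=0$. They satisfy
\begin{align}
y_k=(1+u)y_{k-1}+up_k. \label{eq:rec}
\end{align}
We define
\[
\Qc=\{x:|p_k(x)|\leq1\text{ and }|y_k(x)|\leq1\text{ for }k=0,\dots,n\}.
\]
Condition \eqref{eq:Q} holds with the matrix $P$ whose rows are the $p_k$, which is again of Kahan's type.

The projection of $\Qc$ onto the coordinates $0,\dots,k$ is described by the constraints $|p_0|,\dots,|p_k|,|y_k|\leq1$. Indeed, they imply the constraints on $y_{k-1},\dots,y_0$ by \eqref{eq:rec}, and the remaining ones hold for $x_{k+1}=\dots=x_n=0$.

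Let $F$ be the matrix given by Lemma~\ref{lem:tri} for a $C$-thin prior. Its row $f_k$ involves only $x_0,\dots,x_k$, and $\|f_k\|_\circ\leq\Gamma$. By duality,
\[
f_k=\sum_{j\leq k}g_jp_j+\gamma y_k\quad\text{with}\quad\sum_{j\leq k}|g_j|+|\gamma|\leq\Gamma.
\]
The coefficient of $x_k$ is $g_k+u\gamma=1$. Using \eqref{eq:rec}, we obtain
\[
f_k-p_k=\sum_{j<k}g_jp_j+\gamma(1+u)y_{k-1},\qquad\sum_{j<k}|g_j|+(1-u)|\gamma|\leq\Gamma-1.
\]
Therefore, for every $x$,
\begin{align}
|f_k(x)-p_k(x)|\leq\kappa\max\big(|p_0(x)|,\dots,|p_{k-1}(x)|,|y_{k-1}(x)|\big). \label{eq:weak}
\end{align}

We now build an admissible $x$, starting from $x_0=1$. Then $f_0(x)=p_0(x)=1$ and $y_0(x)=u$. Let $1\leq k<n$, and assume that $y_{k-1}(x)>0$ and $|p_j(x)|\leq\max(1,y_{k-1}(x))$ for $j<k$.
\begin{itemize}
\item If $y_{k-1}(x)\leq1$, we choose $x_k$ so that $p_k(x)=0$. Then $|f_k(x)|\leq\kappa<1$ by \eqref{eq:weak}.
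\item Otherwise, we choose $x_k$ so that $f_k(x)=0$. Then $|p_k(x)|\leq\kappa y_{k-1}(x)$ by \eqref{eq:weak}.
\end{itemize}
In both cases \eqref{eq:rec} gives $y_k(x)\geq\mu(\Gamma)y_{k-1}(x)$, and the assumption carries over to $k+1$. We finally choose $x_n$ so that $f_n(x)=0$. Then
\[
L(\Pc)\geq(1-\eta)\|x\|_\Qc\geq(1-\eta)\,y_{n-1}(x)\geq(1-\eta)\,u\,\mu^{n-1}.
\]
Together with Lemma~\ref{lem:tri}(i), this proves Theorem~\ref{th:thin}(a).

The vector $v=(1-\eta)Dx\in\Kc$ satisfies $3/4\leq\|v\|\leq\hat\epsilon_0\leq2C$. Using it in the proof of Lemma~\ref{lem:loss}, with $\theta$ small, gives the problem announced in Example~\ref{ex:two}.

\subsubsection{The case $C\geq2$}\label{sec:b}

The previous polytope has a single growing direction, which a larger $C$ allows one to cancel. We now use many directions at once. We will show that $F$ expands most of the space; since $\det F=1$, it must contract the rest very strongly.

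We apply Lemma~\ref{lem:tri} with $\eta=1/4$, so that the rows of $F$ satisfy $\|f_k\|_\circ\leq\Gamma:=2C$. Let $A$ be a large absolute constant. If $\ln n<A\ln C$ and $c\leq1/(2A)$, the right-hand side of \eqref{eq:quasi} is at most $\sqrt n\leq3n/4$, and the polytope of Section~\ref{sec:cross} suffices. We thus assume $\ln n\geq A\ln C$.

Let $N=n+1$, let $r$ be the largest power of two with $r^2\leq N$, and let $q=r^{1/16}$. For $A$ large enough,
\begin{align}
q\geq n^{1/64}\geq(3\Gamma)^6. \label{eq:q}
\end{align}
We split the coordinates into $\lfloor N/r\rfloor$ consecutive blocks of size $r$ and a remainder. Let $H$ be the $N\times N$ matrix which maps each block but the last to the next one by an orthogonal Hadamard matrix, and which vanishes on the other coordinates. It is strictly lower triangular, with entries $0$ or $\pm q^{-8}$. We define
\[
P=I+q^4H,\qquad\Qc=\{x:\|Px\|_\infty\leq1,\ \|x\|_\infty\leq N\}.
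\]
Condition \eqref{eq:Q} holds. Let $F$ be the matrix associated with a $C$-thin prior. By duality,
\[
F=GP+E,
\]
where the rows of $G$ have $\ell_1$ norm at most $\Gamma$ and those of $E$ have $\ell_1$ norm at most $\Gamma/N$. In particular, $\|E\|\leq\Gamma/\sqrt N\leq1$.

The entries of $G-F=-q^4GH-E$ are at most $2\Gamma q^{-4}\leq1/2$ in modulus. We write $G=T+U$, with $T$ lower triangular and $U$ strictly upper triangular. Since $F$ is unitriangular, the diagonal entries of $T$ are at least $1/2$ and the entries of $U$ are at most $2\Gamma q^{-4}$ in modulus. In Hilbert--Schmidt norm, this gives
\[
\det T\geq2^{-N},\qquad\|T\|_{\mathrm{HS}}^2\leq N\Gamma^2,\qquad\|U\|_{\mathrm{HS}}^2\leq2N\Gamma^2q^{-4}.
\]
We count three kinds of exceptional directions, using \eqref{eq:q}.
\begin{itemize}
\item Let $s_1$ be the number of singular values of $T$ below $1/q$. By the inequality of arithmetic and geometric means,
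\[
2^{-N}\leq q^{-s_1}\prod_i\big(1+\sigma_i(T)^2\big)^{1/2}\leq q^{-s_1}(1+\Gamma^2)^{N/2}.
\]
Hence $s_1\leq N\ln(3\Gamma)/\ln q$.
\item The number $s_2$ of singular values of $U$ above $1/(2q)$ is at most $8N\Gamma^2q^{-2}\leq N/\ln q$.
\item The matrix $H$ is isometric on a subspace of codimension $s_3$, with $1\leq s_3\leq2r\leq N/\ln q$.
\end{itemize}
Let $s=s_1+s_2+s_3$, so that $s\leq3N\ln(3\Gamma)/\ln q\leq N/2$. On a subspace of codimension at most $s$, we have simultaneously
\[
\|TPx\|\geq\frac{\|Px\|}{q},\qquad\|UPx\|\leq\frac{\|Px\|}{2q},\qquad\|Px\|\geq(q^4-1)\|x\|,
\]
and therefore
\[
\|Fx\|\geq\Big(\frac{q^4-1}{2q}-1\Big)\|x\|\geq q\|x\|.
\]
Thus $F$ has at least $N-s$ singular values not smaller than $q$. If $\sigma$ is its smallest singular value, then $1=\det F\geq q^{N-s}\sigma^s$, and so
\begin{align}
\ln\frac1\sigma\geq\frac{N}{2s}\ln q\geq\frac{\ln^2q}{6\ln(3\Gamma)}\geq c_1\frac{\ln^2n}{\ln C} \label{eq:sigma}
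\end{align}
for an absolute constant $c_1>0$ which does not depend on $A$.

Some column $x=F^{-1}e_j$ has $\|x\|_\infty\geq1/(N\sigma)$. For $A$ large this exceeds $1$. Since $F^{-1}e_n=e_n$, we have $j<n$, and $x$ is admissible. Hence
\[
L(\Pc)\geq\frac34\|x\|_\Qc\geq\frac{3}{4N^2\sigma}.
\]
For $A$ large, $\ln(4N^2/3)$ is at most half the right-hand side of \eqref{eq:sigma}. This proves \eqref{eq:quasi} with $c=\min(c_1/2,1/(2A))$. The other claims of Theorem~\ref{th:thin}(b) follow from Lemma~\ref{lem:tri}(i).

\section{Proof of Theorem \ref{th:upper}}

We first construct a well-conditioned triangular basis in an arbitrary normed space (Section~\ref{sec:basis}). We then turn this basis into a prior (Section~\ref{sec:prior}).

\subsection{A well-conditioned triangular basis}\label{sec:basis}

In this subsection, $(Y,\|\cdot\|)$ is a normed space with a basis $f_1,\dots,f_n$ of unit vectors, and $Y_k=\spn(f_1,\dots,f_k)$. We assume that
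\begin{align}
\|\alpha f_k+y\|\geq|\alpha|\quad\text{for all }k,\ \alpha\in\R\text{ and }y\in Y_{k-1}. \label{eq:birk}
\end{align}
Deleting the last coordinate of $y\in Y_k$ then at most doubles its norm. By induction,
\begin{align}
\text{the coefficient of $f_{k-i}$ in $y\in Y_k$ has modulus at most $2^i\|y\|$.} \label{eq:coef}
\end{align}

\begin{lemma}\label{lem:amp}
For every $\Gamma>2$, there are vectors $g_k\in f_k+Y_{k-1}$ with $\|g_k\|\leq\Gamma$ such that
\begin{align}
\sum_{k=1}^n|\alpha_k|\leq Q\,\Big\|\sum_{k=1}^n\alpha_kg_k\Big\|\quad\text{for all }\alpha\in\R^n, \label{eq:Qbound}
\end{align}
where $Q=\exp(O(\ln^3n))$ and the implied constant depends only on $\Gamma$.
\end{lemma}

We choose $g_n,g_{n-1},\dots$ in this order, and we keep track of the part of each vector which remains to be expanded. Because $\Gamma>2$, we can use vectors $f_k\pm\lambda f_{k-1}$ with $\lambda>1$. A chain of $O(\ln n)$ of them amplifies one coefficient so much that a bounded correction removes a dominant direction of the remainder. The analysis is a matrix analogue of the game of Dietz and Sleator \cite{DS}, in which repeatedly emptying the largest of $n$ piles keeps all of them of logarithmic height.

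\subsubsection{Definition of the vectors $g_k$}

Let $|\cdot|$ be the Euclidean norm of Theorem~\ref{th:john} and $(\cdot,\cdot)$ its inner product. Adjoints, volumes, singular values and the operator norm $|\cdot|$ refer to this structure. Let $\lambda=\Gamma/2>1$, and fix $\eta\in(0,1/2]$ with $e^\eta(1+\lambda)\leq\Gamma$. Let $\delta=\eta n^{-3/2}$, and let $w=O(\ln n)$ be the smallest positive integer such that
\begin{align}
\lambda^w\delta/2\geq1/(\lambda-1). \label{eq:w}
\end{align}

We maintain an index $k$, vectors $g_j\in f_j+Y_{j-1}$ and $c_j\in Y$ for $j>k$, and operators $S:Y\to Y_k$ and $T:Y\to Y$, such that
\begin{align}
Ty=\sum_{j>k}(c_j,y)\,g_j+Sy\quad\text{for all }y\in Y. \label{eq:inv}
\end{align}
At every moment, the vectors $r_j$ are defined by $Sy=\sum_{j\leq k}(r_j,y)f_j$. By \eqref{eq:coef}, $|r_{k-i}|\leq2^i|S|$. Initially $k=n$ and $S=T=I$. As long as $k>w$ and $S\neq0$, we perform a round made of three steps.

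\medskip\noindent\emph{Step 1.} Take $u$ with $|u|=1$ and $|S^*u|=|S|$. Let $Jy=y\pm\delta(u,y)f_k$, with the sign for which $|r_k\pm\delta S^*u|\geq\delta|S|$. The operator $J-I$ has norm at most $\delta\sqrt n=\eta/n$, both for $\|\cdot\|$ and for $|\cdot|$. We replace $T$, $S$ and the $g_j$, $j>k$, by $JT$, $JS$ and $Jg_j$. This preserves \eqref{eq:inv}, as well as the conditions $g_j\in f_j+Y_{j-1}$ and $SY\subset Y_k$. If $\rho=|S|$ denotes the norm of the new operator, we now have
\begin{align}
|r_k|\geq\delta\rho/2. \label{eq:visible}
\end{align}

\medskip\noindent\emph{Step 2.} Choose signs $s_0,\dots,s_w$ which maximize the Euclidean norm of
\[
c=\sum_{i=0}^ws_i\lambda^{w-i}r_{k-i}.
\]
We may assume $s_w=1$. By averaging over the signs, and by \eqref{eq:w} and \eqref{eq:visible},
\begin{align}
|c|\geq\lambda^w|r_k|\geq\lambda^w\delta\rho/2\geq\rho/(\lambda-1). \label{eq:c1}
\end{align}
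Let $\xi=c/|c|$. Comparing $c$ with the sum in which the signs are those of $(r_{k-i},\xi)$, we also get
\begin{align}
\sum_{i=0}^w|(r_{k-i},\xi)|\leq\sum_{i=0}^w\lambda^{w-i}|(r_{k-i},\xi)|\leq|c|. \label{eq:c2}
\end{align}
We set
\begin{align*}
g_{k-i}&=f_{k-i}-\lambda s_is_{i+1}f_{k-i-1},&&0\leq i<w,\\
c_{k-i}&=s_i\sum_{l=0}^is_l\lambda^{i-l}r_{k-l},&&0\leq i\leq w.
\end{align*}
Then $c_k=r_k$, $c_{k-w}=c$, and $c_{k-i}-\lambda s_{i-1}s_ic_{k-i+1}=r_{k-i}$ for $1\leq i\leq w$. If $\Pi:Y_k\to Y_{k-w-1}$ deletes the last $w+1$ coordinates, it follows that
\[
Sy=\sum_{i<w}(c_{k-i},y)\,g_{k-i}+(c,y)f_{k-w}+\Pi Sy.
\]

\medskip\noindent\emph{Step 3.} We set
\[
g_{k-w}=f_{k-w}+\frac{\Pi S\xi}{|c|},\qquad S^+y=\Pi S\big(y-(\xi,y)\xi\big).
\]
Identity \eqref{eq:inv} then holds with $k-w-1$ and $S^+$ in place of $k$ and $S$, and the round ends with this replacement.

\medskip
When $k\leq w$ or $S=0$, we set $g_j=f_j$ and $c_j=r_j$ for $j\leq k$, and we stop.

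\subsubsection{Bound on $\|g_k\|$}

In Step 3, \eqref{eq:c1} and \eqref{eq:c2} give
\[
\|\Pi S\xi\|\leq\|S\xi\|+\sum_{i=0}^w|(r_{k-i},\xi)|\leq\rho+|c|\leq\lambda|c|.
\]
Every $g_j$ thus has norm at most $1+\lambda$ when it is created. It is later multiplied by at most $n$ operators $J$, so that its final norm is at most $e^\eta(1+\lambda)\leq\Gamma$.

\subsubsection{Bound on $Q$}

Let $R=2^{w+2}/\delta$, and define $p\in(0,1)$ by $R^{(w+2)p}=2$. We follow the quantity
\[
\Psi(S)=\sum_{i=1}^n\sigma_i(S)^p,
\]
where the singular values are sorted in decreasing order. We claim that $\Psi(S^+)\leq\Psi(S)$, where $S$ is the operator obtained after Step 1.

We have $(c,y)=\psi(Sy)$, where $\psi$ is the linear form on $Y_k$ which combines the last $w+1$ coordinates with the weights $s_i\lambda^{w-i}$. By \eqref{eq:coef}, its Euclidean norm is at most $\lambda^w2^{w+1}$. Since $\psi$ vanishes on $S(\xi^\perp)$ and $\psi(S\xi)=|c|$, inequality \eqref{eq:c1} shows that $S\xi$ is at Euclidean distance at least $\rho/R$ from $S(\xi^\perp)$.

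Suppose that $S$ multiplies volumes by $\nu$ on some $j$-dimensional subspace of $\xi^\perp$. After adjoining $\xi$ to this subspace, the factor is at least $\nu\rho/R$, and it is at most $\sigma_1(S)\cdots\sigma_{j+1}(S)$. As $\sigma_1(S)=\rho$, we get $\nu\leq R\,\sigma_2(S)\cdots\sigma_{j+1}(S)$.

Next, $|\Pi|\leq\sqrt n\,2^{w+1}\leq R$, and $\Pi$ is the identity on a subspace of codimension $w+1$ of $Y_k$. At most $w+1$ of its singular values exceed $1$, so it multiplies volumes of any dimension by at most $R^{w+1}$. Altogether, $\sigma_n(S^+)=0$ and
\[
\prod_{i=1}^j\sigma_i(S^+)\leq R^{w+2}\prod_{i=2}^{j+1}\sigma_i(S),\quad j=1,\dots,n-1.
\]
We now use Weyl's majorization lemma \cite[Chapter II]{Bhatia}: if two finite, nonincreasing, nonnegative sequences satisfy $\prod_{i\leq j}x_i\leq\prod_{i\leq j}y_i$ for all $j$, then $\sum_ix_i^p\leq\sum_iy_i^p$ for all $p>0$. It yields
\[
\Psi(S^+)\leq2\sigma_2(S)^p+\sigma_3(S)^p+\dots+\sigma_n(S)^p\leq\Psi(S),
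\]
as claimed.

Initially $\Psi=n$, and Step 1 multiplies $\Psi$ by at most $1+\eta/n$. Hence $\Psi\leq2n$ and $|S|\leq(2n)^{1/p}$ throughout the construction, and
\[
|c_j|\leq\lambda^w2^{w+1}(2n)^{1/p}\quad\text{for all }j.
\]
At the end, $Ty=\sum_j(c_j,y)g_j$ and $|T^{-1}|\leq(1-\eta/n)^{-n}\leq2$. The coefficients of $y=\sum_j\alpha_jg_j$ are therefore $\alpha_j=(c_j,T^{-1}y)$, and \eqref{eq:Qbound} holds with
\[
Q=n^{3/2}\lambda^w2^{w+2}(2n)^{1/p}.
\]
Since $w$ and $\ln R$ are $O(\ln n)$, we have $1/p=O(\ln^2n)$. This proves Lemma~\ref{lem:amp}.

\subsection{Definition of the prior}\label{sec:prior}

We return to $\Hc$ and assume that $d_k\leq td_{k-1}$ for $k=1,\dots,n$. As before, $o(1)$ refers to $t\to0$, at a rate depending only on $C$. Let $\|f\|_*=\sup_{h\in\Bc}\langle f,h\rangle$.

Choose a subspace $Y_n$ of dimension $n$ such that $\dist(h,Y_n)\leq\min(2,C)\,d_n$ on $\Bc$. For $k=n,\dots,1$, let $u_k$ minimize $\|\cdot\|_*$ on $\{u\in Y_k:\|u\|=1\}$, and set
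\[
\omega_k=\|u_k\|_*,\qquad f_k=u_k/\omega_k,\qquad Y_{k-1}=Y_k\cap u_k^\perp.
\]
Since $\|y\|_*\geq\omega_k\|y\|$ on $Y_k$, condition \eqref{eq:birk} holds in $(Y_n,\|\cdot\|_*)$.

Every subspace of dimension $k-1$ is orthogonal to some unit vector of $Y_k$, so that $\omega_k\leq d_{k-1}$. Conversely, approximating $\Bc$ by $Y_{k-1}$ gives
\[
d_{k-1}\leq2d_n+\sum_{j\geq k}\omega_j\leq\omega_k+o(1)\,d_{k-1}.
\]
For small $t$, we thus have $d_{k-1}/2\leq\omega_k\leq d_{k-1}$.

If $C>2$, we set $\Gamma=1+C/2$ and take the vectors $g_k$ of Lemma~\ref{lem:amp}. If $1<C\leq2$, we set $\Gamma=1$ and $g_k=f_k$; by \eqref{eq:coef}, inequality \eqref{eq:Qbound} then holds with $Q=2^n$. In both cases $\|g_k\|_*\leq\Gamma<C$. We define
\[
V_k=\{v\in Y_n:\langle g_j,v\rangle=0\text{ for }j>k\},\qquad\hat\epsilon_k=Cd_k.
\]

Let $\Phi$ be the matrix whose rows are the coordinates of the vectors $\phi_k=\omega_kg_k$ in the ONB $\{u_j\}_{j=1}^n$. It is unitriangular, and \eqref{eq:coef} gives
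\[
|\Phi_{kj}|\leq2^{k-j}\,\Gamma\,\omega_k/\omega_j\leq2\Gamma(2t)^{k-j}.
\]
By \eqref{eq:near}, $\|\Phi-I\|=o(1)$. For $h\in\Bc$ and $k<n$, we apply \eqref{eq:tail} to $P_{Y_n}h$ and obtain
\[
\dist(h,V_k)\leq2d_n+(1+o(1))\,\Gamma\sum_{j>k}\omega_j\leq(\Gamma+o(1))\,d_k.
\]
Since moreover $V_n=Y_n$, we have defined a $C$-thin prior when $t$ is small.

Finally, let $v\in\Kc$. Since $\phi_k\perp V_{k-1}$ and $\|\phi_k\|\leq2$, we have
\[
|\langle g_k,v\rangle|\leq2Cd_{k-1}/\omega_k\leq4C.
\]
By \eqref{eq:Qbound}, $\langle y,v\rangle\leq4CQ\|y\|_*$ for all $y\in Y_n$. On $Y_n$, the norm $\|\cdot\|_*$ is the support function of the compact convex set $P_{Y_n}\Bc$, and hence $v\in4CQ\,P_{Y_n}\Bc$. Moreover $P_{Y_n}\Bc\subset3\Bc$, because $\|h-P_{Y_n}h\|\leq2d_n$ on $\Bc$. Thus $\Lambda\leq12CQ$, and Lemma~\ref{lem:loss} gives $L(\Pc)\leq12CQ+1+2C$. This proves Theorem~\ref{th:upper}.

\end{document}
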